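# Zero-Inflated Bandits without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-inflated reward is the product of a binary gate and an amount. In multi-armed bandits the two may be taken independent at no cost. We ask whether the same is true in contextual bandits, and show that it is not. With a $q$-dimensional generalized linear gate, a $d$-dimensional linear amount, and unknown dependence between their errors, the minimax regret is
$$\widetilde\Theta\big((d+q)\sqrt T+d^{1/6}T^{2/3}\big),$$
even when the amount noise is exactly Gaussian. Up to logarithmic factors, we determine the rate for every strength and integer order of smoothness of the dependence, and the full trade-off between regret with and without independence. In particular, one algorithm has regret $\widetilde O(\sqrt T)$ under every analytic dependence and $\widetilde O(T^{3/4})$ under arbitrary dependence. No algorithm with the first guarantee improves on the second.

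## 1 Introduction

In lending, advertising and fundraising, most interactions earn nothing. A customer first decides whether to respond, and only then is an amount realized. Wei, Wan, Shi and Song [1] model such rewards as $R=XY$, with an amount $X$ and a Bernoulli gate $Y$. Their zero-inflated (ZI) bandit algorithms learn the two factors separately and multiply the estimates. The relation between the factors has been treated in two ways:

- **Independent.** For multi-armed bandits, [1] observes that independence loses no generality, because $X$ can be replaced by a variable with the law of $X$ given $Y=1$. Their contextual analysis also uses independence, and gives regret $\widetilde O((d+q)\sqrt T)$.
- **Dependent, with a known form.** In Heckman's selection model [2] the two errors are jointly normal. The bias of the observed amounts is then known up to one coefficient, and $\widetilde O(\sqrt T)$ regret is again possible [3].

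The replacement argument does not carry over to contexts, because conditioning on $Y=1$ destroys the regression model for $X$. Dependence is also to be expected in the loan application of [1], since borrowers who accept a high rate may be less likely to repay. We therefore ask: *what does it cost to drop independence without assuming a form for the dependence?* Table 1 gives the answer.

| Dependence | Minimax regret | Minimax regret among algorithms with regret $\widetilde O(R_0)$ under independence |
|---|---|---|
| None | $R_0$ | $R_0$ |
| Analytic, form unknown | $R_0$ | $R_0$ |
| $\alpha$ bounded derivatives | $R_0+d^{\frac1{4\alpha+2}}T^{\frac{\alpha+1}{2\alpha+1}}$ | $R_0+T(\sqrt d/R_0^{\alpha})^{\frac1{\alpha+1}}$ |
| Arbitrary | $R_0+d^{1/6}T^{2/3}$ | $R_0+d^{1/4}(d+q)^{-1/2}T^{3/4}$ |

*Table 1. Here $R_0=(d+q)\sqrt T$. All entries are tight up to logarithmic factors. In the second row the analyticity constant is held fixed.*

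**Contributions.** First, we extend the product method with a nonparametric correction for selection. The algorithm takes a regret budget as input. It needs no knowledge of the dependence, no diversity of contexts, and no exclusion restriction (a feature that moves the gate but not the amount). Second, we prove that its regret bound is optimal for every budget, simultaneously for all strengths and orders of smoothness. Third, our lower bounds keep both marginal error laws fixed and change only their coupling, so the extra regret is due to dependence alone.

**Related work.** The closest work is by Singhvi and Singhvi [3]. They show that ignoring selection can cause linear regret, and obtain $\widetilde O(\sqrt T)$ regret using Heckman's parametric two-step estimator. We recover that rate for jointly normal errors without being told that they are normal, and determine what is possible beyond them.

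Second, correcting for selection through an unknown function of the response probability is classical in offline econometrics [4, 5]. That literature needs conditions identifying the amount coefficients, which need not be identified here.

Third, our exponents of $T$ are those of one-dimensional continuum-armed bandits [6, 7]. Our trade-off has the shape found there by Locatelli and Carpentier [8] and Hadiji [9], and we borrow Hadiji's idea of using coarser partitions at finer accuracies. In our problem the one-dimensional coordinate is unknown, it is confounded with a $d$-dimensional linear term, and the action sets change. Single-index bandits also have rate $T^{2/3}$: the upper bound in [10] is $\widetilde O(d^2T^{2/3})$, for arms drawn from a known density and with no additional linear term.

Finally, the dimension factor comes from the $\sqrt d$ amplification of misspecification in linear bandits [11, 12], whose nearly orthogonal construction we use. Our algorithm builds on Auer's layering [13], which is known to tolerate misspecification [14], on online Newton steps [15, 16], and on block elimination as in hybrid LinUCB [17].

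## 2 Zero-Inflated Contextual Bandits with Dependence

**Setup.** In round $t\le T$ the agent sees a finite nonempty set $\mathcal A_t$ of actions $a=(w,z)\in\mathbb R^q\times\mathbb R^d$, with $\|w\|,\|z\|\le1$. The sets have any size and are fixed in advance. Upper bounds for i.i.d. contexts follow by conditioning. The agent plays $a_t=(w_t,z_t)$ and observes $Y_t$ and $R_t=X_tY_t$, where
$$Y_t=\mathbf 1\{V_t\le h(\theta^\top w_t)\},\qquad X_t=\beta^\top z_t+\varepsilon_t .$$
The parameters $\theta,\beta$ are unknown and have norm at most one. The pairs $(V_t,\varepsilon_t)$ are i.i.d., $V$ is uniform on $[0,1]$, and $\varepsilon$ is $1$-sub-Gaussian. Here $\xi$ is called $\sigma$-sub-Gaussian if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. **The joint law of $(V,\varepsilon)$ is otherwise arbitrary and unknown.** Independent $V$ and $\varepsilon$ give the contextual model of [1] with the identity link for the amount, as in their experiments.

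The link $h:[-1,1]\to[\kappa,1]$ is known and satisfies $\kappa\le h'\le1$ for some $\kappa>0$. The logistic and probit links qualify. Write $I=[h(-1),h(1)]$ and $\Lambda=\log T$. We assume $d,q\ge1$ and $T\ge(d+q)^2$. Positive constants $c,C$ depend only on $\kappa$, and $c_\alpha,C_\alpha$ may also depend on $\alpha$.

Define the *selection function* $s(p)=\mathbb E[\varepsilon\mid V\le p]$. With $p(a)=h(\theta^\top w)$, the mean non-zero reward and the mean reward are
$$\mu(a)=\beta^\top z+s(p(a)),\qquad r(a)=p(a)\mu(a).$$
The regret is $\mathcal R(T)=\sum_{t\le T}\mathbb E[\max_{a\in\mathcal A_t}r(a)-r(a_t)]$.

For $\rho\in[0,1]$, let $\mathcal P_1(\rho)$ be the class of instances in which $\mathbb E[\varepsilon\mid V]$ is $\rho$-sub-Gaussian. By Jensen's inequality, **$\mathcal P_1(1)$ contains every instance**. For an integer $\alpha\ge2$, let $\mathcal P_\alpha(\rho)$ consist of the instances of $\mathcal P_1(\rho)$ with $s\in C^\alpha(I)$ and $|s^{(j)}|\le\rho$ on $I$ for $1\le j\le\alpha$. Independent instances belong to all these classes. The index $1$ is justified by the next lemma: sub-Gaussian tails alone make $s$ almost Lipschitz.

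**Lemma 2.1.** *In $\mathcal P_1(\rho)$, for all $p,p'\in I$,*
$$|s(p)|\le\rho/p,\qquad |s(p)-s(p')|\le C\rho\sqrt\Lambda\,\big(|p-p'|+1/T\big).$$
*In particular $|r(a)|\le2$.*

**Naive approaches and their limitations.** One option is to ignore $s$. Take the probit link, $d=q=1$, $\theta=1$, and let $(-\Phi^{-1}(V),\varepsilon)$ be standard bivariate normal with correlation $\rho>0$. Then $s(p)=\rho\varphi(\Phi^{-1}(p))/p$, where $\varphi$ and $\Phi$ are the normal density and distribution function. If $\beta=\rho/4$, then
$$\partial_w r(w,1)=\rho\varphi(w)(1/4-w),$$
so $(1/4,1)$ is strictly better than $(1,1)$. Multiplying the true gate probability by any positive function of $z$ ranks them the other way.

Another option is to approximate $s$ by a constant on each of $M$ bins and run a misspecified linear bandit in dimension $d+M$. Even with a known gate and a fixed action set, the bound of [12] is then of order $\sqrt{(d+M)T}+T\sqrt{d+M}/M$, which is at best $T^{3/4}$. To reach the optimal rate, the approximation error must be amplified by $\sqrt d$ only.

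### 2.1 A product method with a selection correction

The input is a budget $B\in[(d+q)\sqrt T,\,T]$. Let $L$ be the least positive integer with $2^{-L}\le B/T$. Layer $\ell\le L$ has accuracy $\Delta_\ell=2^{-\ell}$, uses $M_\ell=\lceil B\Delta_\ell\rceil$ bins, and keeps its own data. We describe one layer and drop the subscript. The definitions give
$$\Delta\ge\frac B{2T}\ge\frac1{\sqrt T},\qquad \frac{(d+q)^2}2\le M\le\min\{2B\Delta,T\},\qquad L\le\Lambda. \tag{1}$$

*The gate.* Start with $\hat\theta=0$ and $U=\mathbf I$, and put $\hat p(a)=h(\hat\theta^\top w)$. Given an observation $(w,Y)$, set $U\leftarrow U+ww^\top$ and then
$$\hat\theta\leftarrow\Pi_U\Big(\hat\theta+\kappa^{-1}U^{-1}w\big(Y-h(\hat\theta^\top w)\big)\Big), \tag{2}$$
where $\Pi_U$ is projection onto the unit ball in the norm $\|v\|_U=\sqrt{v^\top Uv}$.

*The amount.* Divide $I$ into $M$ equal bins and let $m=\lceil\log_2T\rceil$. For $p$ in a bin with midpoint $\bar p$, let
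$$b(p)=\big((M(p-\bar p))^j\big)_{j=0}^{m-1},\qquad\text{so that }\|b(p)\|^2\le2 .$$
Each bin stores its observations in *cells*, one of which is open. When the open cell holds $n_0=\lceil16m\Lambda/\Delta^2\rceil$ observations, it is closed and an empty one is opened. At most $2T$ cells are ever needed. Each cell gets its own polynomial, while all cells share $\beta$.

Formally, let $y(a)\in\mathbb R^{2Tm}$ equal $b(\hat p(a))$ in the block of the open cell of the bin containing $\hat p(a)$, and zero elsewhere. Put $x(a)=(z,y(a))$. The layer stores pairs $(x_i,X_i)$, and a stored feature is never recomputed. Define
$$G=T^{-2}\mathbf I+\sum_ix_ix_i^\top=\begin{pmatrix}G_{zz}&G_{zy}\\G_{yz}&H\end{pmatrix},\qquad \hat\mu(a)=x(a)^\top G^{-1}\sum_ix_iX_i,\qquad \hat r(a)=\hat p(a)\hat\mu(a).$$
The matrix $H$ is block diagonal. Let $W=G_{zz}-G_{zy}H^{-1}G_{yz}$, and for $x=(z,y)$ write $\tilde z=z-G_{zy}H^{-1}y$. Block inversion gives
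$$x^\top G^{-1}x'=y^\top H^{-1}y'+\tilde z^\top W^{-1}\tilde z'. \tag{3}$$

An action is *settled* in the layer if it passes a gate test, a cell test and a slope test:
$$\text{(G)}\ \ \|w\|_{U^{-1}}^2\le\frac{\Delta^2}q,\qquad \text{(C)}\ \ \|y(a)\|_{H^{-1}}^2\le\Delta^2,\qquad \text{(S)}\ \ \|\tilde z(a)\|_{W^{-1}}^2\le\frac{d\Delta^2}M .$$
Finally, let $\omega_\ell=C_0\Lambda^2\Delta_\ell$, where $C_0\ge1$ is a sufficiently large constant depending only on $\kappa$.

> **Algorithm 1.** In round $t$, set $S_1=\mathcal A_t$. For $\ell=1,\dots,L$:
>
> 1. If some $a\in S_\ell$ is not settled in layer $\ell$, play it and assign the round to that layer. If $a$ passed (G) and $Y_t=1$, store $(x(a),R_t)$ there. Whether or not a pair was stored, update that layer's gate by (2) and end the round.
> 2. Otherwise set $S_{\ell+1}=\{a\in S_\ell:\hat r_\ell(a)\ge\max_{a'\in S_\ell}\hat r_\ell(a')-2\omega_\ell\}$.
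>
> If the round has not ended, play an action of $S_{L+1}$ and discard the observation. All choices follow a fixed tie-breaking rule.

Testing the two terms of (3) separately limits the amplification of bias through $\beta$ to $\sqrt d$. Closing full cells limits the amplification within a bin to a logarithm. The next two lemmas make this precise.

**Lemma 2.2.** *A layer stores at most $C\Lambda^2M/\Delta^2$ pairs. The expected number of rounds assigned to it is also at most $C\Lambda^2M/\Delta^2$.*

Let $\mathcal E(M)$ be the smallest number such that, on each of the $M$ bins, $s$ is uniformly within $\mathcal E(M)$ of some $\gamma^\top b(\cdot)$ with $\|\gamma\|_\infty\le1/\kappa$.

**Lemma 2.3.** *With probability at least $1-2/T$, in every round and every layer $\ell$, every settled action satisfies*
$$|\hat r_\ell(a)-r(a)|\le C\Lambda\big(\Lambda\Delta_\ell+\sqrt d\,\mathcal E(M_\ell)\big).$$
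*The constant $C$ does not depend on $C_0$.*

## 3 Theory

### 3.1 Regret upper bounds

**Theorem 3.1.** *Run Algorithm 1 with budget $B\in[(d+q)\sqrt T,\,T]$.*

*(i) For every integer $\alpha\ge1$, every $\rho\in[0,1]$ and every instance in $\mathcal P_\alpha(\rho)$,*
$$\mathcal R(T)\le CB\log^5T+CT\Big(\frac{\rho\sqrt d}{B^\alpha}\Big)^{\frac1{\alpha+1}}\log^2T .$$

*(ii) If for some $A\ge1$ we have $|s^{(j)}|\le j!A^j$ on $I$ for all $j\ge1$, then*
$$\mathcal R(T)\le CB\log^5T+CA\sqrt T\log^2T.$$

The algorithm does not know $\alpha$, $\rho$ or $A$. By Cauchy's estimates, (ii) applies whenever $s$ is analytic on a neighborhood of $I$. This includes Heckman's model, whose selection function was given in Section 2.

### 3.2 Regret lower bounds

Call an instance *Gaussian* if the marginal law of $\varepsilon$ is $\mathcal N(0,1)$ and the action set is the same in every round.

**Theorem 3.2.** *Suppose an algorithm has regret at most $B\le T$ on every Gaussian instance in which $V$ and $\varepsilon$ are independent. Then $B\ge c(d+q)\sqrt T$. Moreover, for every integer $\alpha\ge1$ and every $\rho\in[0,1]$, there is a Gaussian instance in $\mathcal P_\alpha(\rho)$ on which*
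$$\mathcal R(T)\ge c_\alpha T\Big(\frac{\rho\sqrt d}{B^\alpha\log T}\Big)^{\frac1{\alpha+1}} .$$

Thus Theorem 3.1(i) is optimal up to logarithms for every budget. Balancing its two terms gives the minimax rate.

**Corollary 3.3.** *Up to powers of $\log T$ and constants depending on $\kappa$ and $\alpha$, the minimax regret over $\mathcal P_\alpha(\rho)$ is*
$$(d+q)\sqrt T+(\rho\sqrt d)^{\frac1{2\alpha+1}}\,T^{\frac{\alpha+1}{2\alpha+1}} .$$
*Over all instances it is $(d+q)\sqrt T+d^{1/6}T^{2/3}$.*

The factor $d^{1/6}$ arises as follows. Give $K$ actions equally spaced gate probabilities and nearly orthogonal amount features. A change of $\beta$ that raises one amount by $\Delta$ moves the others by about $\Delta/\sqrt d$, and these side effects would help to locate the good action. A Lipschitz selection function can cancel all of them when $\Delta/\sqrt d\lesssim1/K$. The agent then faces $K\approx\sqrt d/\Delta$ unrelated arms. Matching means is not enough for this argument, since the agent sees whole reward distributions. Lemma C.1 constructs a joint law that nearly matches the distributions too.

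The exponent of $T$ does not require many actions or degenerate contexts.

**Proposition 3.4.** *Let $d=q=1$ and fix $\alpha\ge1$ and $\rho\in(0,1]$. For all large $T$ there is a distribution of i.i.d. contexts with two actions per round, each having $\mathbb Ew^2\ge c$ and $z=1$, with the following property. Every algorithm has regret at least*
$$c_\alpha\big(\rho/\sqrt{\log T}\big)^{\frac1{2\alpha+1}}T^{\frac{\alpha+1}{2\alpha+1}}$$
*for some parameters and error law allowed in $\mathcal P_\alpha(\rho)$, with $\varepsilon\sim\mathcal N(0,1)$.*

So the eigenvalue conditions imposed in [1] cannot substitute for independence.

## 4 Discussion

Independence of gate and amount is a normalization in multi-armed ZI bandits and a substantive assumption in contextual ones. Its removal affects the two dimensions differently: $q$ enters only the $\sqrt T$ term, while $d$ also multiplies the nonparametric term.

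**When dependence is harmless.** In $\mathcal P_1(\rho)$ the second term of Corollary 3.3 is at most the first exactly when $\rho\le(d+q)^3/\sqrt{dT}$. Hence arbitrary dependence costs only logarithmic factors for $T\le(d+q)^6/d$. At longer horizons the agent must choose between the two columns of Table 1, or a budget between them.

**Limitations.** Our results assume a linear amount, action sets that do not react to past rewards, and one error law shared by all actions. We have not optimized logarithms or constants, and we report no experiments. The rates for a nonlinear amount link, and under the shape constraint that $\mathbb E[\varepsilon\mid V]$ is monotone, are not settled here.

## A Proof of Lemmas

### Proof of Lemma 2.1

Let $g=\mathbb E[\varepsilon\mid V]$ and let $E$ be an event of probability $\pi>0$. Jensen's inequality gives $\exp(\lambda\mathbb E[g\mid E])\le e^{\lambda^2\rho^2/2}/\pi$. Optimizing over $\lambda$ yields
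$$|\mathbb E[g\mathbf 1_E]|\le\rho\pi\sqrt{2\log(1/\pi)}.$$
The right side is at most $\rho$, so $E=\{V\le p\}$ gives $|ps(p)|\le\rho$. The right side is also increasing in $\pi$ on $(0,e^{-1/2}]$, so it is at most $\rho\sqrt{2\Lambda}(\pi+1/T)$. Taking $E=\{p'<V\le p\}$ for $p'<p$ gives
$$|ps(p)-p's(p')|\le\rho\sqrt{2\Lambda}\,(|p-p'|+1/T).$$
The claim follows from $p(s(p)-s(p'))=ps(p)-p's(p')-(p-p')s(p')$ and $p,p'\ge\kappa$. ∎

### Proof of Lemma 2.2

We use $\log(1+u)\ge u/2$ on $[0,1]$, and $\log(1+2T^3)\le4\Lambda$, which holds since $T\ge4$.

**Step 1: the cell test.** The eigenvalues of a cell's block of $H$ stay in $[T^{-2},T^{-2}+2T]$. Its log-determinant therefore grows by at most $4m\Lambda$ in total. Storing an action that fails (C) adds at least $\Delta^2/2$. So a cell holds at most $8m\Lambda/\Delta^2\le n_0/2$ such observations.

**Step 2: the slope test.** Every other stored action passes (G) and (C), and so fails (S). Since $\det W=\det G/\det H$, identity (3) shows that storing $x$ multiplies $\det W$ by
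$$\frac{1+\|x\|_{G^{-1}}^2}{1+\|y\|_{H^{-1}}^2}=1+\frac{\|\tilde z\|_{W^{-1}}^2}{1+\|y\|_{H^{-1}}^2}\ge1 .$$
If the action passes (C) and fails (S), this factor is at least $1+d\Delta^2/(2M)$, and $d\Delta^2/(2M)\le1$ by (1). Initially $W=T^{-2}\mathbf I$, and always $W\preceq G_{zz}\preceq(T^{-2}+T)\mathbf I$. Thus $\log\det W$ grows by at most $4d\Lambda$, and there are at most $16\Lambda M/\Delta^2$ such observations.

They fill at least half of every closed cell, by Step 1. There are $M$ open cells. The number of stored pairs is therefore at most $Mn_0+32\Lambda M/\Delta^2\le C\Lambda^2M/\Delta^2$.

**Step 3: rounds.** An assigned round that fails (G) adds at least $\Delta^2/(2q)$ to $\log\det U\le q\log(1+T)$. There are at most $Cq^2\Lambda/\Delta^2\le C\Lambda M/\Delta^2$ such rounds. An assigned round that passes (G) produces a stored pair with conditional probability at least $\kappa$. The expected number of these is at most $1/\kappa$ times the bound of Step 2. ∎

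### Proof of Lemma 2.3

Fix a layer and write $\mathcal E=\mathcal E(M)$.

**Step 1: the gate.** Number the rounds assigned to the layer by $i=1,2,\dots$, and put
$$\delta_i=w_i^\top(\hat\theta_{i-1}-\theta),\qquad \zeta_i=Y_i-h(\theta^\top w_i),\qquad F_i=\|\hat\theta_i-\theta\|_{U_i}^2 .$$
Projection does not increase the $U_i$-distance to $\theta$. Also $\delta_i(Y_i-h(\hat\theta_{i-1}^\top w_i))\le\delta_i\zeta_i-\kappa\delta_i^2$. Expanding the square in (2) gives
$$F_i\le F_{i-1}-\delta_i^2+2\kappa^{-1}\delta_i\zeta_i+\kappa^{-2}\|w_i\|_{U_i^{-1}}^2 .$$
Here $F_0\le1$, and $\sum_i\|w_i\|^2_{U_i^{-1}}=\sum_i(1-\det U_{i-1}/\det U_i)\le q\log(1+T)$.

By Hoeffding's lemma, $\exp\big(2\kappa\sum\delta_i\zeta_i-\frac{\kappa^2}2\sum\delta_i^2\big)$ is a supermartingale. By Ville's inequality it stays below $T^2$ with probability at least $1-T^{-2}$. On that event $2\kappa^{-1}\sum\delta_i\zeta_i\le\frac12\sum\delta_i^2+2\kappa^{-2}\Lambda$. So with probability at least $1-1/T$, in all layers and for all $n$,
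$$F_n+\tfrac12\sum_{i\le n}\delta_i^2\le Cq\Lambda. \tag{4}$$
By Cauchy–Schwarz and $h'\le1$, every action passing (G) then satisfies
$$|\hat p(a)-p(a)|\le C\Delta\sqrt\Lambda. \tag{5}$$

**Step 2: conditional independence of the stored amounts.** Generate the observations as follows, which does not change their law. Take independent uniform variables $V_t$ and $\Xi_t^{(j)}$, for $t\le T$ and $j\le L+1$. Regard discarded rounds as assigned to layer $L+1$. Set $Y_t=\mathbf 1\{V_t\le p(a_t)\}$. If $Y_t=1$ and the round is assigned to layer $j$, let $\varepsilon_t$ be the $\Xi_t^{(j)}$-quantile of the law of $\varepsilon$ given $V\le p(a_t)$.

Let $\mathcal G_\ell$ be generated by all $V_t$ and all $\Xi_t^{(j)}$ with $j<\ell$. By induction on $t$, the following are $\mathcal G_\ell$-measurable:

- the states of all layers below $\ell$;
- the state of layer $\ell$, apart from its stored amounts;
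- whether round $t$ is assigned to a layer $j\le\ell$, and if so, the layer and the action.

Indeed, $S_1,\dots,S_\ell$ are computed from layers below $\ell$, the three tests do not use amounts, and rounds assigned above $\ell$ change none of these states.

Given $\mathcal G_\ell$, the stored features of layer $\ell$ are therefore fixed. The errors $\xi_i=X_i-\mu(a_i)$ are independent and centered. They are $C$-sub-Gaussian, because $\mathbb P(|\varepsilon|>u\mid V\le p)\le2\kappa^{-1}e^{-u^2/2}$ for $p\ge\kappa$.

**Step 3: decomposition.** Let $\vartheta$ consist of $\beta$ and, for each cell, coefficients $\gamma$ attaining $\mathcal E$ on its bin. Use zero for unopened cells. Then $\|\vartheta\|\le CT$. Write
$$X_i=\vartheta^\top x_i+u_i+\xi_i,\qquad u_i=s(p_i)-\gamma^\top b(\hat p_i),$$
where $p_i=p(a_i)$ and $\hat p_i$ is the estimate used when the pair was stored. Stored actions pass (G). Lemma 2.1 with $\rho=1$ and (5) give
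$$|u_i|\le\mathcal E+C\sqrt\Lambda\,(|\hat p_i-p_i|+1/T)\le\mathcal E+C\Lambda\Delta. \tag{6}$$
In the same way, $|\vartheta^\top x(a)-\mu(a)|\le\mathcal E+C\Lambda\Delta$ for a settled action $a$.

Represent the ridge term by one artificial observation per coordinate $j$, with $x_i=\mathbf e_j/T$, $X_i=\xi_i=0$ and $u_i=-\vartheta_j/T$. These add at most $C$ to $\|u\|_2$. With them included,
$$G=\sum_ix_ix_i^\top,\qquad H=\sum_iy_iy_i^\top,\qquad W=\sum_i\tilde z_i\tilde z_i^\top,$$
where every $\tilde z_i$ is computed from the current $G$. By (3), for $x(a)=(z,y)$,
$$\hat\mu(a)-\vartheta^\top x(a)=y^\top H^{-1}\sum_iy_i(u_i+\xi_i)+\tilde z^\top W^{-1}\sum_i\tilde z_i(u_i+\xi_i). \tag{7}$$

Suppose $v_i\in\mathbb R^k$ are $\mathcal G_\ell$-measurable and $\Sigma=\sum v_iv_i^\top\succ0$. The matrix with columns $\Sigma^{-1/2}v_i$ has orthonormal rows. Hence $\|\sum v_iu_i\|_{\Sigma^{-1}}\le\|u\|_2$. By Step 2, each coordinate of $\Sigma^{-1/2}\sum v_i\xi_i$ is at most $C\sqrt\Lambda$ in absolute value, except with probability $T^{-6}$. When all coordinates obey this bound,
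$$\Big\|\sum_iv_i(u_i+\xi_i)\Big\|_{\Sigma^{-1}}\le\|u\|_2+C\sqrt{k\Lambda}. \tag{8}$$
We apply (8) to the vectors $\tilde z_i$, and separately to the observations of each cell with their blocks of $y_i$. Over all rounds and layers this involves at most $LT(d+2Tm)\le3T^4$ coordinates. So all these bounds hold together with probability at least $1-1/T$.

**Step 4: the two terms.** Let $a$ be settled. The first term of (7) involves a single cell, which holds at most $n_0\le C\Lambda^2/\Delta^2$ real observations. By (C), (6) and (8), its absolute value is at most
$$\Delta\Big(\sqrt{n_0}\,(\mathcal E+C\Lambda\Delta)+C+C\sqrt{m\Lambda}\Big)\le C\Lambda(\mathcal E+\Lambda\Delta).$$

For the second term, use the first inequality of (6), the bound $\sum_i(\hat p_i-p_i)^2\le Cq\Lambda$ from (4), and Lemma 2.2. Over the whole layer they give
$$\|u\|_2\le C\Lambda\big(\sqrt M\,\mathcal E/\Delta+\sqrt q\big).$$
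By (S) and (8), the second term is at most
$$C\Lambda\,\Delta\sqrt{d/M}\,\big(\sqrt M\,\mathcal E/\Delta+\sqrt q+\sqrt d\big)\le C\Lambda\big(\sqrt d\,\mathcal E+\Delta\big)$$
in absolute value, since $M\ge(d+q)^2/2$.

Thus $|\hat\mu(a)-\mu(a)|\le C\Lambda(\Lambda\Delta+\sqrt d\,\mathcal E)$. Finally $|\hat r-r|\le|\hat\mu-\mu|+|\mu|\,|\hat p-p|$ and $|\mu|\le1+1/\kappa$, so (5) completes the proof. ∎

## B Proof of the Regret Upper Bounds

### Proof of Theorem 3.1

**Step 1: approximation.** In case (i) we claim
$$\mathcal E(M)\le C\sqrt\Lambda\,(\rho M^{-\alpha}+1/T).$$
For $\alpha=1$, use the constant $s(\bar p)$ and Lemma 2.1. For $\alpha\ge2$, use the first $n=\min\{\alpha,m\}$ terms of the Taylor expansion at $\bar p$. The coefficients $s^{(j)}(\bar p)/(j!M^j)$ are bounded by $1/\kappa$. The remainder is at most $\rho(2M)^{-n}\le\rho M^{-\alpha}+2^{-m}$, and $2^{-m}\le1/T$.

In case (ii), use $m$ terms. If $M\ge A$, the coefficients are again bounded by $1/\kappa$, and $\mathcal E(M)\le(A/2M)^m\le1/T$.

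Put $\eta=(\rho\sqrt d/B^\alpha)^{1/(\alpha+1)}$ in case (i) and $\eta=A/B$ in case (ii). Suppose $\Delta_\ell\ge\eta$. Since $M_\ell\ge B\Delta_\ell$ and $\sqrt d/T\le\Delta_\ell$, both cases give $\sqrt d\,\mathcal E(M_\ell)\le C\sqrt\Lambda\,\Delta_\ell$. Choose $C_0$ so that the bound of Lemma 2.3 is then at most $\omega_\ell$.

**Step 2: elimination.** Work on the event of Lemma 2.3. Let $\ell_*$ be the number of layers with $\Delta_\ell\ge\eta$, and set $\Delta_0=1$, $\omega_0=C_0\Lambda^2$. Then $\Delta_{\ell_*}\le\max\{2\eta,B/T\}$.

Whenever $S_{\ell+1}$ is formed, all actions of $S_\ell$ are settled. By induction on $\ell\le\ell_*$, the set $S_{\ell+1}$ contains an optimal action, and all its actions have gap at most $4\omega_\ell$. The case $\ell=0$ holds because $|r|\le2$.

So a round assigned to a layer $\ell\le\ell_*$ costs at most $4\omega_{\ell-1}$. Any other round plays from $S_{\ell_*+1}$ and costs at most $4\omega_{\ell_*}$.

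**Step 3: summation.** The failure event contributes at most $4T\cdot2/T=8$. By Lemma 2.2 and (1),
$$\mathcal R(T)\le\sum_{\ell\le L}C\Lambda^4\frac{M_\ell}{\Delta_\ell}+C\Lambda^2(T\eta+B)+8\le CB\Lambda^5+CT\eta\Lambda^2 .$$
This is (i). In case (ii), $T\eta=AT/B\le A\sqrt T$. ∎

## C Proof of the Regret Lower Bounds

We use two standard facts [18, Chapters 14 and 15]. The divergence between the laws of the history under two instances is the expected sum, under the first, of the per-round divergences. Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### C.1 A coupling with a prescribed selection function

Let $\tau=1/(16T)$ and $D=1+\sqrt{2\log(16T)}$, so that $e^{-(D-1)^2/2}=\tau$.

**Lemma C.1.** *Let $s\in C^1[0,1]$ satisfy $s(1)=0$ and $|s'|\le\rho/(16D)$. There is a law of $(V,\varepsilon)$ with $V$ uniform, $\varepsilon\sim\mathcal N(0,1)$ and selection function $s$, such that $\mathbb E[\varepsilon\mid V]$ is $\rho$-sub-Gaussian. The law of $\varepsilon$ given $V\le p$ depends only on the number $s(p)$, and is $\mathcal N(0,1)$ if $s(p)=0$. For $|\mu|\le1$,*
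$$\mathrm{KL}\Big(\mathcal N(0,1)\,\Big\|\,\mathrm{Law}(\mu+\varepsilon\mid V\le p)\Big)\le(\mu+s(p))^2+2\tau. \tag{9}$$

*Proof.* **Step 1: a tilted family.** Let $\psi(x)=\max\{-D,\min\{x,D\}\}$. Let $Q_u$ have density
$$g_u(x)=e^{u\psi(x)-\Psi(u)}\varphi(x),$$
where $\Psi(u)$ normalizes, and let $\nu(u)$ be its mean. For a standard normal $Z$ we have $e^{\Psi(u)}=\mathbb E\cosh(u\psi(Z))$, so $0\le\Psi(u)\le u^2/2$. Also $|\Psi'|\le D$.

Suppose $|u|\le1/(8D)$. Then $Q_u(|x|\ge D)\le e^{1/8}e^{-D^2/2}\le\tau$. Integration by parts gives $\mathbb E_u[xF]=\mathbb E_u[F'+u\psi'F]$ for Lipschitz $F$. Taking $F=1$ and $F=\psi-\Psi'(u)$ yields
$$\nu(u)=u\,Q_u(|x|<D),\qquad \nu'(u)=\mathbb E_u\big[\psi'\cdot\big(1+u(\psi-\Psi'(u))\big)\big]\ge\tfrac34(1-\tau)\ge\tfrac12 .$$
Since $|s|\le1/(16D)$, the function $f=\nu^{-1}\circ s$ is well defined and $C^1$. It satisfies $f(1)=0$, $|f|\le1/(8D)$, $|f'|\le1/(8D)$ and $|f-s|\le\tau$.

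**Step 2: the joint law.** Give $(V,\varepsilon)$ the density
$$\partial_v\big[v\,g_{f(v)}(x)\big]=g_{f(v)}(x)\Big[1+vf'(v)\big(\psi(x)-\Psi'(f(v))\big)\Big].$$
The bracket is at least $3/4$. The integral over $x$ equals one, so $V$ is uniform. The integral over $v\le p$ equals $p\,g_{f(p)}(x)$. Hence $\varepsilon$ given $V\le p$ has law $Q_{f(p)}$, whose mean is $s(p)$. Taking $p=1$ shows $\varepsilon\sim\mathcal N(0,1)$.

Moreover $\mathbb E[\varepsilon\mid V=v]=(vs(v))'$ is centered and bounded by $\rho$. It is $\rho$-sub-Gaussian by Hoeffding's lemma.

**Step 3: the divergence.** Put $u=f(p)$ and let $x\sim\mathcal N(-\mu,1)$. The left side of (9) equals
$$\mathrm{KL}(\mathcal N(-\mu,1)\|Q_u)=\frac{\mu^2}2-u\,\mathbb E\psi(x)+\Psi(u)\le\frac{(\mu+u)^2}2+|u|\,\mathbb E(|x|-D)_+ .$$
The last expectation is at most $\mathbb E(|Z|-(D-1))_+\le2\varphi(D-1)\le\tau$. Finally $(\mu+u)^2/2\le(\mu+s(p))^2+\tau^2$. ∎

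We apply the lemma on a grid. For $K\ge1$ and $0\le j\le K$, let
$$p_j=h(0)+\frac{\kappa j}{K+1},\qquad w_j=h^{-1}(p_j)\,\mathbf e_1,\qquad\theta=\mathbf e_1 .$$
These are admissible because $h(0)+\kappa\le h(1)\le1$. Fix a smooth function $\chi$ supported in $[-1/2,1/2]$ with $\chi(0)=1$. For $u\in\mathbb R^K$ set
$$s_u(p)=\sum_{j=1}^Ku_j\,\chi\big((K+1)(p-p_j)/\kappa\big).$$
Then $s_u(p_j)=u_j$ for $j\ge1$, and $s_u(p_0)=s_u(1)=0$. The first $\alpha$ derivatives of $s_u$ are bounded by $C_\alpha K^\alpha\|u\|_\infty$. Since $D\le C\sqrt\Lambda$, there is $\bar c_\alpha>0$ such that Lemma C.1 realizes $s_u$ within $\mathcal P_\alpha(\rho)$ whenever
$$K^\alpha\|u\|_\infty\le\bar c_\alpha\,\rho/\sqrt\Lambda. \tag{10}$$

### C.2 Proof of Theorem 3.2

**Step 1: independent instances.** This is the usual hypercube argument. For $n\in\{d,q\}$ let $\mathcal C=\{\pm n^{-1/2}\}^n$ and $\epsilon=c_1n/\sqrt T$, with $c_1\le1/2$. For $v\in\mathcal C$ define an independent Gaussian instance:

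- for $n=d$, the actions are $(0,x)$ with $x\in\mathcal C$, and $\theta=0$, $\beta=\epsilon v$;
- for $n=q$, the actions are $(x,\mathbf e_1)$ with $x\in\mathcal C$, and $\theta=\epsilon v$, $\beta=\mathbf e_1$.

In both cases the gap of $x$ is at least $\kappa\epsilon(1-v^\top x)=(2\kappa\epsilon/n)\,\#\{i:x_i\ne v_i\}$.

Flipping one coordinate of $v$ changes $\epsilon v^\top x$ by $2\epsilon/n$. Gate probabilities lie in $[\kappa,1-\kappa/2]$, so the divergence of the histories is at most $CT\epsilon^2/n^2=Cc_1^2$. For small $c_1$ their total variation distance is at most $1/2$. Averaged over $v$, each coordinate is then wrong in each round with probability at least $1/4$. Some instance has regret at least $\kappa\epsilon T/2$.

Taking $n=\max\{d,q\}$ gives an independent Gaussian instance with regret at least $c(d+q)\sqrt T$. In particular $B\ge c(d+q)\sqrt T$.

**Step 2: parameters.** Let
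$$\Delta=c_2\Big(\frac{\rho\sqrt d}{B^\alpha\Lambda}\Big)^{\frac1{\alpha+1}},$$
where $c_2$ is small and depends only on $\kappa$ and $\alpha$. By Step 1 we can ensure $\Delta\le1/2$. We must find an instance with regret at least $cT\Delta$.

If $B\Delta<1$, then $T\Delta<T/B\le C\sqrt T$, and the instance of Step 1 suffices. So assume $B\Delta\ge1$ and put $K=\lceil8B\Delta/\kappa\rceil$. Then $8\le K\le9B\Delta/\kappa\le9T/\kappa$.

There are vectors $z_1,\dots,z_K$ in the unit ball, orthogonal to $\mathbf e_1$, such that
$$|z_j^\top z_k-\mathbf 1\{j=k\}|\le\gamma:=4\sqrt{(\log K)/d}\qquad\text{for all }j,k.$$
If $\gamma\ge1$, take them all zero. Otherwise $d\ge2$; take independent uniform elements of $\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$. By Hoeffding's inequality each pair violates the bound with probability at most $2e^{-(d-1)\gamma^2/2}\le2K^{-4}$, so a valid choice exists.

Put $z_0=\mathbf e_1$. The action set is $\{a_j=(w_j,z_j):0\le j\le K\}$, with $\theta=\mathbf e_1$.

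**Step 3: instances.** Instance $0$ is independent and Gaussian, with $\beta=(\Delta/2)\mathbf e_1$. For $1\le k\le K$, instance $k$ has $\beta=(\Delta/2)\mathbf e_1+\Delta z_k$ and selection function $s_u$, where
$$u_j=\Delta\big(\mathbf 1\{j=k\}-z_j^\top z_k\big).$$
We have $\|\beta\|\le1$. Condition (10) holds for small $c_2$, since
$$K^\alpha\|u\|_\infty\le C_\alpha B^\alpha\Delta^{\alpha+1}\sqrt{\Lambda/d}=C_\alpha c_2^{\alpha+1}\rho/\sqrt\Lambda .$$

In instance $k$ we have $\mu(a_0)=\Delta/2$ and $\mu(a_j)=\Delta\mathbf 1\{j=k\}$ for $j\ge1$. Since $p_k\ge p_0\ge\kappa$, every action other than $a_k$ has gap at least $\kappa\Delta/2$. In instance $0$, every action other than $a_0$ has gap at least $\kappa\Delta/2$.

**Step 4: change of measure.** Let $N_k$ count the plays of $a_k$. The hypothesis, applied to instance $0$, gives $\sum_{k\ge1}\mathbb E_0N_k\le2B/(\kappa\Delta)$. Choose $k\ge1$ minimizing $\mathbb E_0N_k$. Then
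$$\mathbb E_0N_k\le\min\{1/(4\Delta^2),\,T/8\}.$$

Gate probabilities are the same in instances $0$ and $k$, and so is the law of the observation from $a_0$. For $j\ge1$, the non-zero reward of $a_j$ is $\mathcal N(0,1)$ in instance $0$. By (9), one play of $a_j$ contributes divergence at most $\Delta^2\mathbf 1\{j=k\}+2\tau$. Therefore
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\Delta^2\,\mathbb E_0N_k+2\tau T\le3/8 .$$
Markov's inequality gives $\mathbb P_0(N_k>T/2)\le1/4$. Pinsker's inequality then gives $\mathbb P_k(N_k>T/2)\le3/4$. The regret in instance $k$ is at least $\frac{\kappa\Delta}2\cdot\frac T2\cdot\frac14$. ∎

### C.3 Proof of Corollary 3.3

For the upper bound, take $B$ to be the larger of the two terms in the corollary. Then $B\le T$ and $T(\rho\sqrt d/B^\alpha)^{1/(\alpha+1)}\le B$. Theorem 3.1 gives regret at most $CB\Lambda^5$.

For the lower bound, let $R$ be an algorithm's worst-case regret over $\mathcal P_\alpha(\rho)$. If $R>T$ there is nothing to prove. Otherwise Theorem 3.2 applies with $B=R$, because the class contains all independent instances. It gives $R\ge c(d+q)\sqrt T$ and $R^{2\alpha+1}\ge c_\alpha\rho\sqrt d\,T^{\alpha+1}/\Lambda$. ∎

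### C.4 Proof of Proposition 3.4

We combine Lemma C.1 with the standard argument for bandits with covariates [19]. Put
$$\Delta=c_3\big(\rho/(T^\alpha\sqrt\Lambda)\big)^{1/(2\alpha+1)},\qquad K=\lceil16T\Delta^2\rceil,$$
with $c_3$ small. For large $T$ we have $T\Delta^2\ge1$, so $16\le K\le17T\Delta^2$. Then (10) holds whenever $\|u\|_\infty\le\Delta$.

In each round draw $j$ uniformly from $\{1,\dots,K\}$ and offer $(w_0,1)$ and $(w_j,1)$ in random order. Since $w_j\ge\kappa j/(K+1)$, each of the two positions has $\mathbb Ew^2\ge c$. Take $\theta=1$, $\beta=0$ and selection function $s_u$ with $u\in\{\pm\Delta\}^K$. The sign of $u_j$ determines the better action in context $j$, and a mistake costs at least $\kappa\Delta$.

Let $u^0$ be $u$ with its $j$th coordinate set to zero. This changes only the observations from $(w_j,1)$, which is offered $T/K$ times in expectation. By (9),
$$\mathrm{KL}(\mathbb P_{u^0}\|\mathbb P_u)\le(T/K)(\Delta^2+2\tau)\le1/8 .$$
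By Pinsker's inequality and the triangle inequality, two sign patterns differing only at $j$ give histories within total variation distance $1/2$. The current context is independent of the past. So, averaged over $u$, the algorithm errs with probability at least $1/4$ in each round. Some $u$ gives regret at least $\kappa\Delta T/4$. ∎
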